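# Exact Maximal Risk of the Spectral Cut-off Method and the Price of Adaptation under Heavy-tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $\beta$ from $Y=X\beta+\sigma\xi$, where the eigenvalues of $X^\top X$ decrease as $k^{-\alpha}$ and the components of $\xi$ are i.i.d. with zero mean and unit variance. For Gaussian noise, Chernousova and Golubev showed that the spectral cut-off estimate tuned by Mallows' criterion is rate optimal over ellipsoids. We find the exact asymptotic constant in its maximal risk. We show that this constant is valid uniformly in $X$ if and only if the noise has a finite moment of order $2\alpha+4$. For heavier tails an explicit second term appears in the risk. For diagonal $X$ and noise densities with monotone tails, no estimator can avoid this term, and we determine the resulting price of adaptation up to a constant factor. Under Student's noise, adaptation in mean square can be impossible even over two ellipsoids, and we find the exact threshold.

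**Keywords:** ill-posed linear model, spectral cut-off, Mallows' criterion, exact constant, heavy tails, adaptive estimation.

**Mathematics Subject Classification:** Primary 62C20; secondary 62G05, 62J05.

## 1 Introduction and main results

Suppose that a vector $\beta\in\mathbb R^p$ is to be estimated from
$$Y=X\beta+\sigma\xi .\tag{1.1}$$
The $n\times p$ matrix $X$, $n\ge p$, and the noise level $\sigma$ are known. The components of $\xi$ are independent copies of a random variable $\zeta$ with $\mathbf E\zeta=0$ and $\mathbf E\zeta^2=1$.

Let $e_k$ be orthonormal eigenvectors of $X^\top X$. As in [6], the eigenvalues are
$$\lambda(k)=Lk^{-\alpha},\qquad k=1,\dots,p,\quad L,\alpha>0 .$$
The vectors $e_k^*=Xe_k/\sqrt{\lambda(k)}$ are orthonormal and otherwise arbitrary. We call $X$ *diagonal* if $n=p$ and $e_k^*$ is the $k$-th coordinate vector.

The spectral cut-off estimates are
$$\hat\beta^m=\sum_{k=1}^m\frac{\langle Y,e_k^*\rangle}{\sqrt{\lambda(k)}}\,e_k .$$
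For $\kappa\ge1$ we select the cut-off frequency by
$$\bar m=\arg\min_{1\le m\le p}\big\{\|Y-X\hat\beta^m\|^2+(1+\kappa)\sigma^2m\big\},\qquad \bar\beta_\kappa=\hat\beta^{\bar m},\tag{1.2}$$
with ties broken arbitrarily. The value $\kappa=1$ gives Mallows' criterion [13].

Fix $\gamma>0$. It is convenient to index ellipsoids by their effective dimension $N$:
$$\mathcal W_N=\Big\{\beta:\sum_{k=1}^pk^\gamma\langle\beta,e_k\rangle^2\le P\Big\},\qquad N=\Big(\frac{PL}{\sigma^2}\Big)^q,\qquad q=\frac1{\alpha+\gamma+1}.$$
For fixed $P$ and $L$, the small noise limit is $N\to\infty$. Put
$$\mathcal R(\tilde\beta,\mathcal W_N)=\sup_{\beta\in\mathcal W_N}\mathbf E\|\tilde\beta-\beta\|^2,\qquad R_\circ(\mathcal W_N)=\min_m\mathcal R(\hat\beta^m,\mathcal W_N).$$
For $m<p$ the maximal risk of $\hat\beta^m$ equals $P(m+1)^{-\gamma}+\sigma^2L^{-1}\sum_{k\le m}k^\alpha$. Hence, if $N\to\infty$ and $p\ge2N$,
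$$R_\circ(\mathcal W_N)=(1+o(1))\frac{\gamma^{-\gamma q}}{q(\alpha+1)}\,\frac{\sigma^2}{L}N^{\alpha+1}.\tag{1.3}$$
(The choice $m=p$ is asymptotically no better than $m\sim N$, since $2^{\alpha+1}\ge\alpha+2$.) For Gaussian noise this is the order of the minimax risk [14].

Our starting point is the following result of Chernousova and Golubev [6, Theorem 4], which they deduce from their non-asymptotic Theorem 3.

**Theorem 1** *If $\zeta$ is Gaussian, then in the small noise limit*
$$\mathcal R(\bar\beta_1,\mathcal W_N)\le(1+o(1))\,C(\alpha,\gamma)R_\circ(\mathcal W_N),$$
*where $C(\alpha,\gamma)=q\gamma^{\gamma q}\big[2(\alpha+1)+(\alpha+\gamma)^{(\alpha+1)(1-q)}\big]$.*

Li and Werner [12] extended this rate optimality to ordered filters. They also assume Gaussian noise, rely on Kneip's bounds [9], and do not identify the constant. For non-Gaussian noise, Baraud [2] bounded the *prediction* risk of Mallows-type criteria under moment conditions. For the estimation error, the closest results are those of Jahn [7] on a modified discrepancy principle and of Jahn and Kirilin [8] on generalized cross-validation. They need only a finite variance, but give the optimal order *in probability*.

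These results do not give the true constant in Theorem 1. Nor do they say for which noise the mean square bound survives, or whether another estimator can succeed when it fails. The last two questions turn out to be governed by the truncated moment
$$H_\kappa(p)=\mathbf E\big[\zeta^2\min\{\zeta^2/\kappa,\,p\}^{\alpha+1}\big].\tag{1.4}$$
Below, $K$ denotes positive constants that depend only on $\alpha$ and $\gamma$, unless stated otherwise.

**Theorem 2** *For any $X$, any law of $\zeta$, and all $\kappa\ge1$, $N\ge1$,*
$$\mathcal R(\bar\beta_\kappa,\mathcal W_N)\le\frac{K\sigma^2}{L}\big[\kappa^{\gamma q}N^{\alpha+1}+H_\kappa(p)\big].\tag{1.5}$$
*If $X$ is diagonal, the risk of $\bar\beta_\kappa$ at $\beta=0$ is at least $\sigma^2H_\kappa(p)/(KL)$.*

The first term in (1.5) can be computed exactly. Define
$$C_*(\alpha,\gamma)=\bigg\{\gamma q\Big[1+\alpha\Big(\frac{\alpha}{\alpha+\gamma}\Big)^{(\alpha+1)/\gamma}\Big]\bigg\}^{\gamma q}.\tag{1.6}$$

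**Theorem 3** *Fix $\kappa\ge1$ and the law of $\zeta$. As $N\to\infty$, uniformly in all $X$ with $n\ge p\ge2N$,*
$$\begin{aligned}
\mathcal R(\bar\beta_\kappa,\mathcal W_N)&\ge(1+o(1))\,\kappa^{\gamma q}C_*(\alpha,\gamma)R_\circ(\mathcal W_N),\\
\mathcal R(\bar\beta_\kappa,\mathcal W_N)&\le(1+o(1))\,\kappa^{\gamma q}C_*(\alpha,\gamma)R_\circ(\mathcal W_N)+\frac{K\sigma^2}{L}H_\kappa(p).
\end{aligned}\tag{1.7}$$

One might hope to remove $H_\kappa(p)$ by a more robust method. To examine this, we measure how well an estimator keeps the rate (1.3) when the radius of the ellipsoid is unknown:
$$A(\tilde\beta,N)=\sup_{N'\ge N}\frac{L\,\mathcal R(\tilde\beta,\mathcal W_{N'})}{\sigma^2(N')^{\alpha+1}},\qquad A_\circ(N)=\max\Big\{1,\inf_{\tilde\beta}A(\tilde\beta,N)\Big\}.$$
The infimum is over all estimators, which may depend on $X,\sigma,\gamma,N$ and on the law of $\zeta$. We call $A_\circ(N)$ the *price of adaptation*. Lower bounds for it require a mild regularity of the tails.

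**Condition M.** The variable $\zeta$ has a density $f$, and for some $x_0>0$ both $f(x)$ and $f(-x)$ are non-increasing on $[x_0,\infty)$.

Under this condition, constants may also depend on $x_0$.

**Theorem 4** *Let $n=p$ and let Condition M hold. Suppose that some estimator satisfies $A(\tilde\beta,N)\le\kappa^{\gamma q}$, where $\kappa\ge1$, $N\ge1$. Then*
$$p^{\alpha+1}\,\mathbf E\big[\zeta^2;\ \zeta^2\ge K\kappa p\big]\le K\kappa^{\gamma q}N^{\alpha+1}.\tag{1.8}$$
*If $X$ is diagonal, then moreover*
$$H_\kappa(p)\le K\kappa^{\gamma q}N^{\alpha+1}.\tag{1.9}$$

Thus, in the diagonal case, whenever some estimator attains the first term of (1.5) for all $N'\ge N$, so does $\bar\beta_\kappa$, up to a constant. Together, Theorems 2–4 give the sharp form of Theorem 1.

**Theorem 5** (i) *If $\mathbf E|\zeta|^{2\alpha+4}<\infty$, then, uniformly in all $X$ with $p\ge2N$,*
$$\lim_{N\to\infty}\frac{\mathcal R(\bar\beta_1,\mathcal W_N)}{R_\circ(\mathcal W_N)}=C_*(\alpha,\gamma).$$
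*Otherwise, for every fixed $N\ge1$, this ratio tends to infinity as $p\to\infty$ along diagonal matrices.*

(ii) *If $X$ is diagonal and Condition M holds, then for all $p$ and $N\ge1$*
$$A_\circ(N)\asymp\inf_{\kappa\ge1}\Big\{\kappa^{\gamma q}+\frac{H_\kappa(p)}{N^{\alpha+1}}\Big\},\tag{1.10}$$
*and this order is attained by one of the estimates $\bar\beta_\kappa$. In particular, $A_\circ(N)$ stays bounded as $p\to\infty$ if and only if $\mathbf E|\zeta|^{2\alpha+4}<\infty$.*

*Proof.* As $p\to\infty$, $H_\kappa(p)$ increases to $\kappa^{-\alpha-1}\mathbf E|\zeta|^{2\alpha+4}$. So (i) follows from (1.3), Theorem 3 and the last assertion of Theorem 2.

The upper bound in (1.10) follows from (1.5). For the lower bound, take any estimator with finite $A(\tilde\beta,N)$ and apply (1.9) with $\kappa^{\gamma q}=\max\{1,A(\tilde\beta,N)\}$. Finally, for each $\kappa_0\ge1$ the infimum in (1.10) lies between $\min\{\kappa_0^{\gamma q},H_{\kappa_0}(p)N^{-\alpha-1}\}$ and $1+H_1(p)N^{-\alpha-1}$. This gives the last assertion. □

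**Remark.** Theorem 4 follows the general principle of Lepski [11] and Brown and Low [4]: good behaviour on a large class forces bad behaviour at a point of a small one. Here the reason is that a single outlier looks like a signal from a larger ellipsoid. Differences between adaptation in probability and in expectation were found in other models in [5, 10]. Theorem 4 concerns square matrices only, and we claim no lower bound for arbitrary estimators when $n>p$.

## 2 Examples

*Gaussian noise.* The constant $C_*$ is always smaller than $1+\alpha$. It is also always smaller than $C$: with $y=q(\alpha+1)=1-\gamma q$,
$$C_*\le\gamma^{\gamma q}y^{1-y}<2y\gamma^{\gamma q}<C .$$
Evaluating the two formulas gives the following rounded values.

| $(\alpha,\gamma)$ | $(1,2)$ | $(2,2)$ | $(2,4)$ | $(4,4)$ |
|---|---|---|---|---|
| $C$ in Theorem 1 | 3.3 | 8.9 | 33.5 | $2.1\cdot10^3$ |
| exact constant $C_*$ | 0.82 | 0.86 | 1.04 | 1.08 |

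Values below one are possible because $R_\circ(\mathcal W_N)$ uses the same cut-off frequency for all $\beta$.

*Student's noise.* Let $\zeta$ have Student's distribution with $\nu>2$ degrees of freedom, scaled to unit variance. Constants now depend on $\nu$ as well. If $\nu>2\alpha+4$, the limit in Theorem 5(i) holds. If $\nu=2\alpha+4$, then $H_1(p)\asymp\log(2p)$. If $\nu<2\alpha+4$, both $H_\kappa(p)$ and the left-hand side of (1.8) are of order $p^{\alpha+1}(\kappa p)^{1-\nu/2}$. In this last case (1.10) therefore holds for *every* square $X$, and minimizing in $\kappa$ gives
$$A_\circ(N)\asymp\Big(1+\frac{p^{\alpha+2-\nu/2}}{N^{\alpha+1}}\Big)^{\gamma q/(\gamma q+\nu/2-1)} .$$

The obstruction does not depend on allowing arbitrarily large radii. Fix $P$, $L$ and $0<\gamma_0<\gamma_1$. Let $\mathcal W^{(j)}$ and $N_j$ be the ellipsoid and the effective dimension corresponding to $(\gamma_j,P)$.

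**Proposition 1** *Let $\zeta$ be as above, let $X$ be diagonal, and let $\sigma\to0$ with $p\ge N_0$. The minimax risk over $\mathcal W^{(j)}$ is of order $\sigma^2N_j^{\alpha+1}$. An estimator attaining this order for both $j=0$ and $j=1$ exists if and only if*
$$\nu\ge2+\frac{2(\alpha+1)(\gamma_1-\gamma_0)}{\alpha+\gamma_1+1}.\tag{2.1}$$

## 3 Proofs

### 3.1 Auxiliary facts

Put
$$\theta_k=\frac{\sqrt{\lambda(k)}\langle\beta,e_k\rangle}{\sigma},\qquad\eta_k=\langle\xi,e_k^*\rangle,\qquad z_k=\theta_k+\eta_k,\qquad S_m=\sum_{k\le m}\eta_k^2 .$$
The $\eta_k$ are uncorrelated with unit variance, but in general dependent. The inclusion $\beta\in\mathcal W_N$ means $\sum_kk^{\alpha+\gamma}\theta_k^2\le N^{1/q}$, and
$$\|\bar\beta_\kappa-\beta\|^2=\frac{\sigma^2}{L}\,\ell,\qquad \ell=\sum_{k\le\bar m}k^\alpha\eta_k^2+\sum_{k>\bar m}k^\alpha\theta_k^2 .$$
Write $\|z\|_I^2=\sum_{k\in I}z_k^2$. By (1.2),
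$$\begin{aligned}\|z\|^2_{(\bar m,j]}&\le(1+\kappa)(j-\bar m),&&\bar m<j\le p,\\ \|z\|^2_{(j,\bar m]}&\ge(1+\kappa)(\bar m-j),&&1\le j<\bar m.\end{aligned}\tag{3.1}$$

We use the moment inequality of Bai and Silverstein [1, Lemma 2.7], specialized to projections and rescaled to an arbitrary variance.

**Lemma 1** *Let $\chi$ have i.i.d. centered components, let $\Pi$ be an orthogonal projection of rank $d$, and let $Q=\|\Pi\chi\|^2$. For every $r\ge1$, with $K_r$ depending only on $r$,*
$$\mathbf E|Q-\mathbf EQ|^{2r}\le K_r\big[(d\,\mathbf E\chi_1^4)^r+d\,\mathbf E|\chi_1|^{4r}\big].$$

Truncation turns this into bounds that require only a finite variance. Let
$$\psi(x)=\mathbf E\big[\zeta^2\min\{1,\zeta^2/x\}^{\alpha+2}\big].$$

**Lemma 2** *Let $\Pi$ be an orthogonal projection of rank $d\ge1$ and $S=\|\Pi\xi\|^2$. For all $x>0$ and $\kappa\ge1$,*
$$\mathbf E|S-d|\le K\sqrt{dx}+4d\sqrt{\mathbf E[\zeta^2;\zeta^2>x]},\tag{3.2}$$
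$$\mathbf E\big[S;\ S>(1+\kappa/4)d\big]\le Kd\,\psi(\kappa d).\tag{3.3}$$

*Proof.* Let $\chi_i=\xi_i\mathbf 1\{\xi_i^2\le x\}-\mathbf E[\zeta;\zeta^2\le x]$, $Q=\|\Pi\chi\|^2$ and $Q'=\|\Pi(\xi-\chi)\|^2$. Then
$$\mathbf EQ\le d,\qquad \mathbf EQ'\le d\,\mathbf E[\zeta^2;\zeta^2>x]\le d\,\psi(x).$$
Since $\mathbf E\chi_1^4\le16x$, Lemma 1 with $r=1$ gives $\mathbf E|Q-\mathbf EQ|\le K\sqrt{dx}$. Also $|S-Q|\le\sqrt{Q'}(\sqrt S+\sqrt Q)$, so $\mathbf E|S-Q|\le2\sqrt{d\,\mathbf EQ'}$. As $\mathbf ES=d$, these bounds prove (3.2).

For (3.3), take $x=\kappa d\ge d$ and $r=\alpha+2$. Jensen's inequality for the probability measure $\zeta^2\,d\mathbf P$ gives
$$\mathbf E\chi_1^4\le16x\,\mathbf E\big[\zeta^2\min\{1,\zeta^2/x\}\big]\le16x\,\psi(x)^{1/r}.$$
Since $2r-1\ge r$, we also have $\mathbf E|\chi_1|^{4r}\le2^{4r}x^{2r-1}\psi(x)$. Lemma 1 therefore yields $\mathbf E|Q-\mathbf EQ|^{2r}\le Kdx^{2r-1}\psi(x)$. Consequently
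$$Z=\tfrac98(18/x)^{2r-1}|Q-\mathbf EQ|^{2r}+9Q'$$
satisfies $\mathbf EZ\le Kd\psi(x)$. Using $t\le x/18+(18/x)^{2r-1}t^{2r}$ for $t\ge0$, we get
$$S\le\tfrac98Q+9Q'\le d+\tfrac{3}{16}x+Z .$$
On the event $S>d+x/4$ this forces $Z>x/16$, and hence $S\le20Z$. □

All large deviations of the noise will be absorbed by the variable
$$U=\max_{1\le m\le p}m^\alpha S_m\mathbf 1\{S_m>(1+\kappa/2)m\}.$$

**Lemma 3** $\mathbf EU\le KH_\kappa(p)$.

*Proof.* Let $\mathcal D$ be the set of integers $\min\{p,\lfloor(6/5)^i\rfloor\}$, $i\ge0$. For each $m\le p$ there is $d\in\mathcal D$ with $m\le d\le6m/5$. Since $\frac56(1+\kappa/2)\ge1+\kappa/4$,
$$U\le\sum_{d\in\mathcal D}d^\alpha S_d\mathbf 1\{S_d>(1+\kappa/4)d\}.$$
By (3.3), $\mathbf EU\le K\sum_{d\in\mathcal D}d^{\alpha+1}\psi(\kappa d)$. Each interval $[2^l,2^{l+1})$ contains at most five points of $\mathcal D$. Summing separately over $d\le y$ and $d>y$, we obtain
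$$\sum_{d\in\mathcal D}d^{\alpha+1}\min\{1,y/d\}^{\alpha+2}\le K\min\{y,p\}^{\alpha+1},\qquad y\ge0 .$$
Put $y=\zeta^2/\kappa$, multiply by $\zeta^2$ and take expectations. □

The next lemma is deterministic. Splitting the bias at a balancing frequency is a familiar device, see [3, 6, 8].

**Lemma 4** *Suppose that $M>0$ and $\sum_{k>M}k^\alpha\theta_k^2\le\kappa M^{\alpha+1}$. Let $T\ge256\max\{M,1\}$ and $J=\min\{p,\lfloor T\rfloor\}$. Then*
$$\ell\le5\kappa M^{\alpha+1}+2J^\alpha S_J\quad\text{if }\bar m\le J,\qquad\qquad \ell\le3U\quad\text{if }\bar m>J .$$

*Proof.* Let $j=\min\{p,\lfloor M\rfloor\}$. If $\bar m<j$, then (3.1) gives
$$\|\theta\|^2_{(\bar m,j]}\le2\|z\|^2_{(\bar m,j]}+2\|\eta\|^2_{(\bar m,j]}\le4\kappa j+2(S_j-S_{\bar m}),$$
so $\ell\le j^\alpha(4\kappa j+2S_j)+\kappa M^{\alpha+1}$. If $\bar m\ge j$, then
$$\ell\le\bar m^\alpha S_{\bar m}+\kappa M^{\alpha+1}.\tag{3.4}$$
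This proves the first assertion.

If $\bar m>J$, then $\bar m>256\max\{M,1\}$. For $I=(\max\{j,1\},\bar m]$ we have $\|\theta\|_I^2\le\kappa M\le\kappa\bar m/256$, and (3.1) gives
$$\sqrt{S_{\bar m}}\ge\|z\|_I-\|\theta\|_I\ge\tfrac78\sqrt{(1+\kappa)\bar m}.$$
Thus $S_{\bar m}>\frac34(1+\kappa)\bar m\ge(1+\kappa/2)\bar m$. The two terms in (3.4) are therefore at most $U$ and $2U$. □

For the exact constant we need a law of large numbers that is uniform in the signal.

**Lemma 5** *Fix $c>0$ and let $J\le\min\{p,cN\}$. As $N\to\infty$, uniformly in $X$ and $\theta\in\mathbb R^p$,*
$$\max_I\Big|\,\|z\|_I-\sqrt{\|\theta\|_I^2+|I|}\,\Big|=o_{\mathbf P}(\sqrt N),$$
*where the maximum is over the integer intervals $I\subset[1,J]$.*

*Proof.* Denote the expression under the maximum by $\Delta(I)$. By the triangle inequality in $\mathbb R^2$, $\Delta$ is subadditive on disjoint sets.

Fix $\epsilon>0$ and divide $[1,J]$ into $O(1/\epsilon)$ consecutive blocks $F$ with $|F|\le\epsilon N$. By (3.2) with $x=\sqrt N$,
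$$|F|^{-1/2}\,\mathbf E\big|\|\eta\|_F^2-|F|\big|=o(\sqrt N).$$
For a whole block,
$$\Delta(F)\le\frac{2\big|\sum_{k\in F}\theta_k\eta_k\big|}{\sqrt{\|\theta\|_F^2+|F|}}+\frac{\big|\|\eta\|_F^2-|F|\big|}{\sqrt{|F|}}=o_{\mathbf P}(\sqrt N),$$
because the first term has second moment at most $4$. For all $I\subset F$ simultaneously,
$$\Delta(I)\le\|\eta\|_F+\sqrt{|F|}\le2\sqrt{\epsilon N}+o_{\mathbf P}(\sqrt N).$$
An interval consists of whole blocks and at most two parts of blocks. Hence $\max_I\Delta(I)\le4\sqrt{\epsilon N}+o_{\mathbf P}(\sqrt N)$, and $\epsilon$ is arbitrary. □

We now prepare the lower bounds for arbitrary estimators. Let $n=p$. Then $\mu=X\beta/\sigma$ ranges over all of $\mathbb R^p$, and we regard $\tilde\mu=X\tilde\beta/\sigma$ as a function of the observation $Y/\sigma=\mu+\xi$. With $|\mu|_a^2=\sum_kk^a\langle\mu,e_k^*\rangle^2$,
$$\|\tilde\beta-\beta\|^2=\frac{\sigma^2}{L}|\tilde\mu-\mu|_\alpha^2,\qquad \beta\in\mathcal W_N\iff|\mu|^2_{\alpha+\gamma}\le N^{1/q}.$$
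Let $\delta_i$ be the coordinate vectors and $u_i=|\delta_i|_\alpha^2$. The next lemma says that an estimator which recovers the signals $t\delta_i$ must also react to outliers.

**Lemma 6** *Assume Condition M. Let $v>0$ and $t_i=\sqrt{v/u_i}$. Let $I\subset\{1,\dots,p\}$ satisfy $\sum_{i\in I}u_i\le v$ and $t_i\ge\max\{2,x_0\}$ for $i\in I$. Then*
$$\Lambda\overset{\rm def}{=}\sum_{i\in I}t_if(3t_i)\le\frac14 .$$
*If in addition*
$$\mathbf E_{t\delta_i}|\tilde\mu-t\delta_i|_\alpha^2\le\frac v{32}\qquad\text{for all }i\in I,\ t\in[t_i,4t_i],\tag{3.5}$$
*then $\mathbf P_0\{|\tilde\mu|_\alpha^2\ge v/4\}\ge\Lambda/5$.*

*Proof.* Monotonicity of $f$ and Chebyshev's inequality give $t_if(3t_i)\le\mathbf P\{\zeta\ge2t_i\}\le u_i/(4v)$. So $\Lambda\le1/4$.

Let $G=\{y:|\tilde\mu(y)|_\alpha^2\ge v/4\}$. Let $\phi_i(x)$ be the probability that $\xi$, with its $i$-th component replaced by $x$, lies outside $G$. For $t\ge t_i$, the loss at $t\delta_i$ is at least $v/4$ outside $G$. Hence (3.5) implies $\mathbf E\phi_i(t+\zeta)\le1/8$ for $t\in[t_i,4t_i]$. Integrating in $t$, we get
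$$\frac{3t_i}{8}\ge\mathbf E\int_{t_i+\zeta}^{4t_i+\zeta}\phi_i(x)\,dx\ge\mathbf P\{|\zeta|\le t_i\}\int_{2t_i}^{3t_i}\phi_i(x)\,dx .$$
Since $\mathbf P\{|\zeta|\le t_i\}\ge3/4$, the last integral is at most $t_i/2$.

Consider the independent random variables
$$w_i=\frac{f(3t_i)}{f(\xi_i)}\mathbf 1\{2t_i\le\xi_i\le3t_i\}\in[0,1],$$
with $w_i=0$ if $f(3t_i)=0$. Then $\mathbf Ew_i=t_if(3t_i)$ and
$$\mathbf E[w_i;\xi\in G]=f(3t_i)\int_{2t_i}^{3t_i}(1-\phi_i(x))\,dx\ge\tfrac12\mathbf Ew_i .$$
For $w=\sum_{i\in I}w_i$ we have $\mathbf Ew^2\le\Lambda+\Lambda^2\le5\Lambda/4$. The Cauchy–Schwarz inequality now gives $(\Lambda/2)^2\le\frac54\Lambda\,\mathbf P\{\xi\in G\}$. □

Finally, for every $c\ge1$,
$$1+\sum_{k=2}^pk^\alpha\,\mathbf E[\zeta^2;\zeta^2\ge c\kappa k]\ge\frac{H_\kappa(p)}{(\alpha+1)(2c)^{\alpha+1}}.\tag{3.6}$$
Indeed, the left-hand side equals $\mathbf E[\zeta^2\sum_{k\le k^*}k^\alpha]$, where
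$$k^*=\max\big\{1,\min\{p,\lfloor\zeta^2/(c\kappa)\rfloor\}\big\}\ge\frac{\min\{p,\zeta^2/\kappa\}}{2c}.$$

### 3.2 Proof of Theorem 2

Let $M=\kappa^{-q}N$. For $\beta\in\mathcal W_N$,
$$\sum_{k>M}k^\alpha\theta_k^2\le M^{-\gamma}N^{1/q}=\kappa M^{\alpha+1}=\kappa^{\gamma q}N^{\alpha+1}.\tag{3.7}$$
Lemma 4 with $T=256N$, Lemma 3 and $\mathbf ES_J=J$ give
$$\mathbf E\ell\le5\kappa^{\gamma q}N^{\alpha+1}+2(256N)^{\alpha+1}+KH_\kappa(p).$$
This proves (1.5).

If $X$ is diagonal and $\beta=0$, then $z_k=\xi_k$. By (3.1), $\xi_k^2\ge2\kappa k$ implies $\bar m\ge k$. Hence
$$\ell\ge\xi_1^2+\sum_{k=2}^pk^\alpha\xi_k^2\mathbf 1\{\xi_k^2\ge2\kappa k\},$$
and it remains to apply (3.6) with $c=2$. □

### 3.3 Proof of Theorem 3

Put
$$\rho=\Big(\frac\alpha{\alpha+\gamma}\Big)^{1/\gamma},\quad b=1+\alpha\rho^{\alpha+1},\quad M_*=\frac{N}{(q\kappa b)^q},\quad V=\frac{\kappa bM_*^{\alpha+1}}{\alpha+1}.$$
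By (1.3) and (1.6),
$$\sigma^2V/L=(1+o(1))\,\kappa^{\gamma q}C_*(\alpha,\gamma)R_\circ(\mathcal W_N).$$
So we must compare $\sup_{\beta\in\mathcal W_N}\mathbf E\ell$ with $V$. For $h(u)=\max\{u,\rho M_*\}$, direct integration gives
$$\kappa\int_0^{M_*}h(u)^\alpha du=V,\qquad\kappa\int_0^{M_*}h(u)^{\alpha+\gamma}du=q\kappa bM_*^{1/q}=N^{1/q}.\tag{3.8}$$

Fix $c\ge256$, independent of $N$, such that $(cN)^{\alpha+1}\ge(\alpha+1)V$. Let $J=\min\{p,\lfloor cN\rfloor\}$. Since $M_*\le e^{1/e}N<2N$, we have $M_*\le J$. All remainder terms below are uniform in $X$, $\theta$ and the indices.

Lemma 5 with $\theta=0$ gives $\|\eta\|_I^2=|I|+o_{\mathbf P}(N)$ for intervals $I\subset[1,J]$. Summation by parts then yields
$$\sum_{k\le m}k^\alpha\eta_k^2=\sum_{k\le m}k^\alpha+o_{\mathbf P}(N^{\alpha+1}),\qquad m\le J.\tag{3.9}$$
On the event $\{\bar m\le J\}$, Lemma 5 and (3.1) give
$$\|\theta\|^2_{(\bar m,j]}\le\kappa(j-\bar m)+o_{\mathbf P}(N),\qquad\bar m<j\le J,\tag{3.10}$$
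$$\|\theta\|^2_{(j,\bar m]}\ge\kappa(\bar m-j)-o_{\mathbf P}(N),\qquad0\le j<\bar m.\tag{3.11}$$
The case $j=0$ follows from the case $j=1$ at the cost of the constant $\kappa$.

*Upper bound.* We use $M_*^{-\gamma}$ as a Lagrange multiplier for the ellipsoid constraint. The function $g(u)=u^\alpha[1-(u/M_*)^\gamma]$ increases up to $\rho M_*$ and decreases afterwards. Hence $\bar g(u)=\max\{g(h(u)),0\}$ is a non-increasing majorant of $g$. It is bounded by $M_*^\alpha$ and vanishes for $u\ge M_*$. For $\beta\in\mathcal W_N$,
$$\ell\le M_*^{-\gamma}N^{1/q}+\sum_{k\le\bar m}\big[k^\alpha\eta_k^2-M_*^{-\gamma}k^{\alpha+\gamma}\theta_k^2\big]+\sum_{k>\bar m}\bar g(k)\theta_k^2 .\tag{3.12}$$

Suppose that $\bar m\le J$. Since $k^{\alpha+\gamma}$ increases, summation by parts in (3.11) gives
$$\sum_{k\le\bar m}k^{\alpha+\gamma}\theta_k^2\ge\kappa\sum_{k\le\bar m}k^{\alpha+\gamma}-o_{\mathbf P}(N^{1/q}).$$
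By (3.9) and $\kappa\ge1$, the first sum in (3.12) is thus at most $\kappa\sum_{k\le\bar m}\bar g(k)+o_{\mathbf P}(N^{\alpha+1})$. Since $\bar g$ is non-increasing, summation by parts in (3.10) bounds the second sum by $\kappa\sum_{k>\bar m}\bar g(k)+o_{\mathbf P}(N^{\alpha+1})$. Moreover, by (3.8),
$$\kappa\sum_{k\ge1}\bar g(k)\le\kappa\int_0^{M_*}g(h(u))\,du=V-M_*^{-\gamma}N^{1/q}.$$
Therefore $\ell\le V+o_{\mathbf P}(N^{\alpha+1})$ on $\{\bar m\le J\}$.

To pass to expectations, apply Lemma 4 with $M$ from (3.7) and $T=cN$. As $J^\alpha S_J\le(1+\kappa/2)J^{\alpha+1}+U$, the variable $(\ell-3U)_+/N^{\alpha+1}$ is bounded by a deterministic constant. It also vanishes on $\{\bar m>J\}$. Hence
$$\mathbf E\ell\le V+o(N^{\alpha+1})+3\,\mathbf EU,$$
and Lemma 3 gives the upper bound in (1.7).

*Lower bound.* Fix $\epsilon\in(0,1)$, let $a=\lceil\rho M_*\rceil$, and take
$$\theta_k^2=(1-\epsilon)\kappa\times\begin{cases}a,&k=a,\\1,&a<k\le M_*,\\0,&\text{otherwise}.\end{cases}$$
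By (3.8),
$$\sum_kk^{\alpha+\gamma}\theta_k^2=(1-\epsilon+o(1))N^{1/q},\qquad\sum_kk^\alpha\theta_k^2=(1-\epsilon+o(1))V .$$
In particular, this signal belongs to $\mathcal W_N$ for large $N$.

For every $j$ we have $\|\theta\|^2_{(0,j]}\le(1-\epsilon)\kappa j$. On $\{\bar m\le J\}$, inequality (3.11) with $j=0$ therefore forces $\bar m=o_{\mathbf P}(N)$, and
$$\ell\ge\sum_kk^\alpha\theta_k^2-\kappa\bar m^{\alpha+1}=(1-\epsilon)V-o_{\mathbf P}(N^{\alpha+1}).$$
On $\{\bar m>J\}$ we have $J=\lfloor cN\rfloor$. By (3.9) and the choice of $c$,
$$\ell\ge\sum_{k\le J}k^\alpha\eta_k^2\ge V-o_{\mathbf P}(N^{\alpha+1}).$$
Since $\ell\ge0$, it follows that $\mathbf E\ell\ge(1-\epsilon-o(1))V$. Letting $\epsilon\to0$ completes the proof. □

### 3.4 Proof of Theorem 4

Put $D=\kappa^{\gamma q}N^{\alpha+1}$. Applying the assumption with $N'=\max\{N,|\mu|_{\alpha+\gamma}^{2q}\}$, we obtain
$$\mathbf E_\mu|\tilde\mu-\mu|_\alpha^2\le\max\big\{D,\ \kappa^{\gamma q}|\mu|_{\alpha+\gamma}^{2(1-\gamma q)}\big\},\qquad\mu\in\mathbb R^p.\tag{3.13}$$

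The numbers $\pi_{ik}=\langle\delta_i,e_k^*\rangle^2$ form a doubly stochastic matrix, and $u_i=\sum_kk^\alpha\pi_{ik}$. Assign to the $i$-th observation the frequency $\omega_i\in[1,p]$ defined by
$$u_i\omega_i^\gamma=|\delta_i|^2_{\alpha+\gamma}=\sum_kk^{\alpha+\gamma}\pi_{ik}.$$
By Jensen's inequality the last sum is at least $u_i^{1+\gamma/\alpha}$, so $u_i\le\omega_i^\alpha$. For $v>0$ we shall apply Lemma 6 to
$$I_v=\{i:\ B\kappa\omega_i^{\alpha+1}\le v\},\qquad B=\max\{512^{1/(\gamma q)},x_0^2\}.$$

Let us check its conditions. First, $t_i^2=v/u_i\ge B\ge\max\{4,x_0^2\}$ for $i\in I_v$.

Second, let $k_v=2^{1/\gamma}(v/B)^{1/(\alpha+1)}$. For $i\in I_v$ we have $\sum_{k>k_v}k^\alpha\pi_{ik}\le k_v^{-\gamma}u_i\omega_i^\gamma\le u_i/2$. Hence
$$\sum_{i\in I_v}u_i\le2\sum_{k\le k_v}k^\alpha\sum_i\pi_{ik}\le2k_v^{\alpha+1}=2^{1/(\gamma q)}\frac vB\le v .$$
Thus $\Lambda(v)=\sum_{i\in I_v}t_if(3t_i)\le1/4$ for all $v>0$.

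Third, if $i\in I_v$ and $t\in[t_i,4t_i]$, then $|t\delta_i|^2_{\alpha+\gamma}\le16v\omega_i^\gamma$. Since $\gamma(1-\gamma q)=\gamma q(\alpha+1)$,
$$\kappa^{\gamma q}|t\delta_i|_{\alpha+\gamma}^{2(1-\gamma q)}\le16v\Big(\frac{\kappa\omega_i^{\alpha+1}}v\Big)^{\gamma q}\le\frac v{32}.$$
By (3.13), condition (3.5) therefore holds whenever $v\ge32D$.

We now integrate over the levels $v$. Lemma 6 and (3.13) at $\mu=0$ give
$$D\ge\frac14\int_0^\infty\mathbf P_0\{|\tilde\mu|_\alpha^2\ge v/4\}\,dv\ge\frac1{20}\int_{32D}^\infty\Lambda(v)\,dv .$$
Together with $\Lambda\le1/4$, this yields $\int_0^\infty\Lambda(v)\,dv\le28D$. On the other hand, the substitution $x=3\sqrt{v/u_i}$ shows that
$$\int_0^\infty\Lambda(v)\,dv=\frac2{27}\sum_{i=1}^pu_i\,\mathbf E\Big[\zeta^2;\ \zeta\ge3\sqrt{B\kappa\omega_i^{\alpha+1}/u_i}\Big].$$
The same argument applies to the noise $-\zeta$ and the estimator $y\mapsto-\tilde\mu(-y)$. Adding the two bounds, we arrive at
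$$\sum_{i=1}^pu_i\,\mathbf E\big[\zeta^2;\ \zeta^2\ge9B\kappa\omega_i^{\alpha+1}/u_i\big]\le756\,D.\tag{3.14}$$

If $X$ is diagonal, then $u_i=i^\alpha$ and $\omega_i=i$. So (1.9) follows from (3.14), (3.6) and $D\ge1$.

For any square $X$ we have $\sum_iu_i=\sum_kk^\alpha\ge p^{\alpha+1}/(\alpha+1)$. The indices with $u_i\ge p^\alpha/(2\alpha+2)$ contribute at least $p^{\alpha+1}/(2\alpha+2)$ to this sum, and for them $\omega_i^{\alpha+1}/u_i\le(2\alpha+2)p$. Keeping only these indices in (3.14) gives (1.8). □

### 3.5 Proof of Proposition 1

All risks are written in units of $\sigma^2/L$. The minimax risk over $\mathcal W^{(j)}$ is $O(N_j^{\alpha+1})$, as the fixed cut-off $\lfloor N_j\rfloor$ shows. For the converse, take independent random signs $\theta_k=\pm1$ for $k\le N_j$ and $\theta_k=0$ otherwise. This prior is supported by $\mathcal W^{(j)}$. Since $f>0$ everywhere, the Bayes risk for each sign is the same positive constant. So the total Bayes risk is of order $N_j^{\alpha+1}$.

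Condition (2.1) is equivalent to
$$N_0^{\alpha+2-\nu/2}=O(N_1^{\alpha+1}).\tag{3.15}$$

Assume (3.15). Apply $\bar\beta_1$ to the first $\lfloor N_0\rfloor$ coordinates and estimate the others by zero. Since $N_0\ge N_j$, the omitted coordinates contribute at most $N_j^{\alpha+1}$ on $\mathcal W^{(j)}$. Also
$$H_1(\lfloor N_0\rfloor)=O\big(N_0^{\alpha+2-\nu/2}+\log N_0\big)=O(N_1^{\alpha+1}).$$
By Theorem 2, this estimator attains both rates.

Conversely, let an estimator have risk at most $AN_0^{\alpha+1}$ on $\mathcal W^{(0)}$, where $A\ge1$ is fixed. Take
$$v=32AN_0^{\alpha+1},\qquad I=\{i:\ i\le(512A)^{-1/\gamma_0}N_0\}.$$
Then $\sum_{i\in I}u_i\le v$, and $t_i^2=v/i^\alpha\ge N_0$ for $i\in I$. For $t\in[t_i,4t_i]$,
$$t^2i^{\alpha+\gamma_0}\le16v\,i^{\gamma_0}\le N_0^{\alpha+\gamma_0+1},$$
so the signal $t\delta_i$ corresponds to a point of $\mathcal W^{(0)}$. Thus (3.5) holds, and Lemma 6 applies for small $\sigma$. Since $tf(3t)\asymp t^{-\nu}$ for $t\ge1$, the risk at zero is at least
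$$\frac v{20}\sum_{i\in I}t_if(3t_i)\asymp N_0^{\alpha+2-\nu/2}.$$
As $0\in\mathcal W^{(1)}$, the estimator can attain the second rate only if (3.15) holds. □
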